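# A Short Analysis of Lifelong Reinforcement Learning with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit lifelong reinforcement learning in linear contextual Markov decision processes with adaptively chosen tasks. Amani, Yang and Cheng (2022) showed that their algorithm UCBlvd has regret $\tilde{\mathcal O}(L\sqrt{(d^3+md^2)H^4K})$ over $K$ episodes of horizon $H$, with $\mathcal O(dH\log K)$ planning calls. Here $d$ and $m$ are the dimensions of the dynamics and task features, and $L$ is a spanning constant. We give a short proof of this theorem for the same algorithm under the same assumptions. Its only concentration tool is Hoeffding's lemma. It needs no self-normalized vector inequality, and one scalar inequality replaces both the elliptical potential lemma and the determinant-ratio lemma. The proof also gives explicit constants and shows that a smaller bonus achieves regret $\tilde{\mathcal O}(L\sqrt{d^3H^4K})$.

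## 1 Introduction

An agent that serves a stream of tasks in one environment has two costs: the reward it loses while learning and the time it spends planning. Amani, Yang and Cheng (2022), cited below as [AYC], showed that both can be kept sublinear in linear contextual Markov decision processes (MDPs), even if an adversary picks the tasks. Their algorithm, UCB Lifelong Value Distillation (UCBlvd), plans for a few representative tasks and distills the results into one value function. It replans only after its data have grown substantially.

Their analysis uses the standard machinery for linear MDPs. The confidence sets come from the self-normalized vector inequality of Abbasi-Yadkori et al. (2011), in the uniform form of Jin et al. (2020). This requires a covering number for the value functions. That number depends on the confidence radius, so the radius must be chosen self-consistently. The bonuses are then summed with two further results: a determinant-ratio lemma that compares old and current Gram matrices, and the elliptical potential lemma.

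In this work, we prove the main result, Theorem 2 of [AYC], without this machinery. We keep the usual optimism argument and rely on three observations.

1. *One scalar sum controls the regression error.* We treat the error vector as one more parameter alongside those of the value function. Hoeffding's lemma on a single grid then handles all of them together. The grid does not depend on the confidence radius.
2. *Only the representative tasks need concentration.* At a fixed task, the $md$ distilled parameters act through just $d$ numbers. All other tasks follow by the triangle inequality.
3. *Between planning calls, the squared bonuses sum to a trace.* Applying $x\le3\log(1+x)$ to the eigenvalues bounds this trace by the potential that already counts the planning calls.

The complete argument consists of Section 3 and Appendix A. It invokes no lemma of [AYC].

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, $\{x\}^+=\max\{x,0\}$ and $\operatorname{clip}(x)=\min\{\{x\}^+,H\}$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\|v\|_\Lambda^2=v^\top\Lambda v$. Logarithms are natural, and $\tilde{\mathcal O}$ hides logarithmic factors. All functions and tie-breaking rules are measurable.

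### 2.1 Problem Formulation

**Contextual MDP.** The model has a state space $\mathcal S$, a finite action set $\mathcal A$, a context space $\mathcal W$ and a horizon $H$. The rewards $r_h(s,a,w)\in[0,1]$ are known. The transitions $\mathbb P_h(\cdot\mid s,a)$ are unknown and do not depend on $w$. We write $\mathbb P_h[f](s,a)=\int f\,d\mathbb P_h(\cdot\mid s,a)$.

**Value functions.** For a policy $\pi$, let $V^\pi_{H+1}=0$ and
$$Q_h^\pi(s,a,w)=r_h(s,a,w)+\mathbb P_h[V^\pi_{h+1}(\cdot,w)](s,a),\qquad V_h^\pi(s,w)=Q_h^\pi(s,\pi_h(s,w),w).$$
The optimal values $Q_h^*,V_h^*$ satisfy the same recursion with $V_h^*=\max_aQ_h^*$. All these values lie in $[0,H]$.

**Interaction protocol.** In episode $k\in[K]$, an adversary who sees the past reveals a context $w^k$ and an initial state $s_1^k$. The agent runs a policy $\pi^k$ and visits the pairs $(s_h^k,a_h^k)$. With $T=KH$, the regret is
$$R_K=\sum_{k=1}^K\big(V_1^*(s_1^k,w^k)-V_1^{\pi^k}(s_1^k,w^k)\big)\le T.$$

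### 2.2 Assumptions

The assumptions here and in Section 4.1 are those of [AYC], with the same numbers.

**Assumption 1 (Linear MDP).** For known features $\phi(s,a)\in\mathbb R^d$ and $\psi(s,a,w)\in\mathbb R^{d'}$,
$$\mathbb P_h(\cdot\mid s,a)=\langle\mu_h(\cdot),\phi(s,a)\rangle,\qquad r_h(s,a,w)=\langle\eta_h,\psi(s,a,w)\rangle,$$
where $\mu_h$ is a vector of $d$ measures and $\eta_h\in\mathbb R^{d'}$.

**Assumption 2 (Boundedness).** Everywhere, $\|\phi\|\le1$, $\|\psi\|\le1$, $\|\mu_h(\mathcal S)\|\le\sqrt d$ and $\|\eta_h\|\le\sqrt{d'}$.

As in [AYC], we use the bound on $\mu_h$ in the form $\|\int f\,d\mu_h\|\le\sqrt d\,\sup|f|$. For signed measures, it is therefore read as a bound on the total variations.

## 3 A Warm-up: Ridge Regression through a Scalar Sum

We first record two elementary facts about sums of the form $\sum_\tau(2x_\tau\varepsilon_\tau-x_\tau^2)$.

**The sum bounds the ridge error.** Take any vectors $\theta,\phi_\tau$ and any numbers $\varepsilon_\tau$. Put
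$$\Lambda=I+\sum_\tau\phi_\tau\phi_\tau^\top,\qquad \tilde\theta=\Lambda^{-1}\sum_\tau\phi_\tau\big(\langle\theta,\phi_\tau\rangle+\varepsilon_\tau\big),\qquad u=\tilde\theta-\theta,\qquad x_\tau=\langle u,\phi_\tau\rangle.$$
Then $\Lambda u=\sum_\tau\phi_\tau\varepsilon_\tau-\theta$, so
$$\begin{aligned}\|u\|_\Lambda^2=2\langle u,\Lambda u\rangle-\|u\|_\Lambda^2&=\sum_\tau(2x_\tau\varepsilon_\tau-x_\tau^2)-2\langle u,\theta\rangle-\|u\|^2\\&\le\sum_\tau(2x_\tau\varepsilon_\tau-x_\tau^2)+\|\theta\|^2.\end{aligned}\tag{1}$$
This inequality is deterministic, so $\theta$ and $\varepsilon_\tau$ may depend on all the data.

**The sum has an exponential tail.** Hoeffding's lemma (Hoeffding, 1963) states that $\mathbb Ee^{t\varepsilon}\le e^{t^2B^2/8}$ for all real $t$ if $\varepsilon$ has mean zero and lies in an interval of length $B$.

Consider a finite adapted sequence in which, given the past, $x_\tau$ is known and $\varepsilon_\tau$ is such a variable. Taking $t=4x_\tau/B^2$ shows that $\exp\big(\frac2{B^2}(2x_\tau\varepsilon_\tau-x_\tau^2)\big)$ has conditional mean at most one. The product over $\tau$ therefore has mean at most one, and Markov's inequality gives
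$$\Pr\Big(\sum_\tau(2x_\tau\varepsilon_\tau-x_\tau^2)\ge z\Big)\le e^{-2z/B^2}.\tag{2}$$

## 4 UCB Lifelong Value Distillation Revisited

We now recall the remaining assumptions and the algorithm, and then state the theorem.

### 4.1 Assumptions for Computation Sharing

**Assumption 3 (Completeness).** Let $\mathcal F$ consist of the functions
$$f(s,w)=\operatorname{clip}\Big(\max_a\big(\langle\nu,\psi(s,a,w)\rangle+b\|\phi(s,a)\|_{\Lambda^{-1}}\big)\Big),\qquad\nu\in\mathbb R^{d'},\ b\in\mathbb R,\ \Lambda\succ0.$$
Each $f\in\mathcal F$ and $h\in[H]$ admit a vector $\xi$ with $\|\xi\|\le H\sqrt{d'}$ and $\mathbb P_h[f(\cdot,w)](s,a)=\langle\xi,\psi(s,a,w)\rangle$ for all $s,a,w$.

**Assumption 4 (Mappings).** The features factor as $\psi(s,a,w)=\phi(s,a)\otimes\rho(w)$ with $\rho(w)\in\mathbb R^m$, so $d'=md$. For known contexts $w^{(1)},\dots,w^{(n)}$ with $n\le m$, every $w$ satisfies
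$$\rho(w)=\sum_jc_j(w)\rho(w^{(j)})\quad\text{for some coefficients with}\quad\sum_j|c_j(w)|\le L.$$

We identify $\xi\in\mathbb R^{md}$ with the $d\times m$ matrix $\Xi$ for which $\langle\xi,\psi\rangle=\langle\Xi\rho,\phi\rangle$. Thus $\|\Xi\|_F=\|\xi\|$. Since $\langle\mu_h(\mathcal S),\phi\rangle=1$ and $\|\phi\|\|\rho\|=\|\psi\|\le1$, we also have
$$\|\phi(s,a)\|\ge1/\sqrt d,\qquad\|\rho(w)\|\le\sqrt d.\tag{3}$$

### 4.2 Details of UCBlvd

Let $\phi_h^\tau=\phi(s_h^\tau,a_h^\tau)$ and $\Lambda_h^k=\lambda I+\sum_{\tau<k}\phi_h^\tau(\phi_h^\tau)^\top$, where $\lambda>0$. The algorithm is given a radius $\beta$ and a set $\mathcal D$ of $d$ state-action pairs whose features form a basis of $\mathbb R^d$.

A *plan* at episode $k$ starts from $V_{H+1}^k=0$. For $h=H,\dots,1$, it forms the ridge estimates
$$\tilde\theta_h^k(w^{(j)})=(\Lambda_h^k)^{-1}\sum_{\tau<k}\phi_h^\tau V_{h+1}^k(s_{h+1}^\tau,w^{(j)})$$
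and takes any solution $(\hat\Xi_h^k,\hat\theta^{(1)},\dots,\hat\theta^{(n)})$ of
$$\begin{aligned}\min_{\Xi,\theta^{(1)},\dots,\theta^{(n)}}\ &\sum_{j\in[n]}\sum_{(s,a)\in\mathcal D}\big\langle\theta^{(j)}-\Xi\rho(w^{(j)}),\phi(s,a)\big\rangle^2\\ \text{s.t. }\ &\|\theta^{(j)}-\tilde\theta_h^k(w^{(j)})\|_{\Lambda_h^k}\le\beta\ \text{ for all }j,\qquad\|\Xi\|_F\le H\sqrt{md}.\end{aligned}\tag{4}$$
A solution exists because the feasible set is nonempty and compact. With the bonus $b_h^k(s,a)=2L\beta\|\phi(s,a)\|_{(\Lambda_h^k)^{-1}}$, the plan sets
$$\begin{aligned}Q_h^k(s,a,w)&=\big\{r_h(s,a,w)+\langle\hat\Xi_h^k\rho(w),\phi(s,a)\rangle+b_h^k(s,a)\big\}^+,\\ V_h^k(s,w)&=\min\{\max_aQ_h^k(s,a,w),H\}.\end{aligned}\tag{5}$$

**Algorithm 1 (UCBlvd; Algorithm 2 of [AYC]).** Start with $\tilde k=1$. In each episode $k$:

1. Receive $s_1^k$ and $w^k$.
2. If $\log\det\Lambda_h^k-\log\det\Lambda_h^{\tilde k}>1$ for some $h$, set $\tilde k=k$ and compute a plan. This is a *planning call*.
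3. At each step $h$, act greedily with respect to $Q_h^{\tilde k}(\cdot,\cdot,w^k)$.

The initial plan needs no call, since zero solves (4) when there are no data. The *planning episodes* are episode 1 and the episodes with a call. Within episode $k$, the symbol $\tilde k$ denotes the latest planning episode up to and including $k$.

### 4.3 Theoretical Analysis of UCBlvd

**Theorem 1.** *Under Assumptions 1–4, Algorithm 1 makes at most $dH\log(1+\frac K{d\lambda})$ planning calls. Let $\delta\in(0,0.5)$, $\lambda=1$ and $\beta\ge4dH\sqrt{\log(2mdT/\delta)}$. Then, with probability at least $1-2\delta$,*
$$R_K\le H\sqrt{2T\log(1/\delta)}+4HL\beta\sqrt{3dK\log(1+K/d)}.\tag{6}$$
*In particular, if $\beta=cH(d+\sqrt{md})\sqrt{\log(mdT/\delta)}$ with $c=6$, then with the same probability*
$$R_K\le2H\sqrt{T\log(dT/\delta)}+8HL\beta\sqrt{2dK\log K}=\tilde{\mathcal O}\Big(L\sqrt{(d^3+md^2)H^3T}\Big).\tag{7}$$

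The planning bound and (7) together are Theorem 2 of [AYC].

**Remark 1.** With the smallest permitted $\beta$, the bound (6) is $\tilde{\mathcal O}(L\sqrt{d^3H^3T})$. The task dimension $m$ then appears only inside a logarithm.

**Remark 2.** Two delicate points of the original proof do not arise. That proof takes a union bound of fixed-context events over a set that includes the adaptively chosen contexts. We use only the contexts $w^{(j)}$, which are fixed in advance. Its covering estimate also contains a $\log L$ term that is absent from $\beta$. Our grid does not depend on $L$.

### 4.4 Proof Outline of Theorem 1

Full proofs are in Appendix A. Put $N=2mdT$. If $2L\beta>N$, the right side of (6) exceeds $T$, so only the case $2L\beta\le N$ needs an argument.

Define $\theta_h^k(w)=\int V_{h+1}^k(\cdot,w)\,d\mu_h$. By Assumptions 1 and 2,
$$\mathbb P_h[V_{h+1}^k(\cdot,w)](s,a)=\langle\theta_h^k(w),\phi(s,a)\rangle,\qquad\|\theta_h^k(w)\|\le H\sqrt d.\tag{8}$$
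The first lemma combines (1) and (2) at the representative tasks.

**Lemma 1.** *Take $\delta,\lambda,\beta$ as for (6), with $2L\beta\le N$. With probability at least $1-\delta$, the following event $\mathcal E$ holds:*
$$\|\tilde\theta_h^k(w^{(j)})-\theta_h^k(w^{(j)})\|_{\Lambda_h^k}\le\beta\quad\text{for all }j,\ h\text{ and planning episodes }k.$$

The second lemma passes from the representative tasks to all tasks.

**Lemma 2.** *On $\mathcal E$, for every planning episode $k$ and all $h,s,a,w$,*
$$0\le Q_h^k(s,a,w)-r_h(s,a,w)-\mathbb P_h[V_{h+1}^k(\cdot,w)](s,a)\le2b_h^k(s,a).$$

The third lemma charges the planning calls and the bonuses to the same potential.

**Lemma 3.** *Let $G=\sum_h\log\det(\Lambda_h^{K+1}/\lambda)$. Then $G\le dH\log(1+\frac K{d\lambda})$, and there are at most $G$ planning calls. If $\lambda=1$, then*
$$\sum_{k,h}\|\phi_h^k\|^2_{(\Lambda_h^{\tilde k})^{-1}}\le3G.$$

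The lower bound in Lemma 2 gives optimism. The upper bound reduces the regret to a martingale plus a sum of bonuses, which (2) and Lemma 3 control.

## 5 Related Work

**Lifelong RL.** The model, the algorithm and the bound (7) are due to [AYC]. So is the observation behind Lemma 2, that (4) has optimal value zero on the confidence event. Their conference version (Amani et al., 2023) announces the same rates. Our comparisons refer to the 2022 version, and we know of no later simplification of its proof.

**Linear MDPs and rare switching.** The optimism and telescoping argument is standard; see Jin et al. (2020) and Wang et al. (2019). Determinant-based switching comes from Abbasi-Yadkori et al. (2011), whose Lemmas 11 and 12 are the two matrix lemmas used in [AYC]. Gao et al. (2021) and Wang et al. (2021) brought rare switching to linear MDPs. Bounding a trace by a log-determinant is a known device, used for example by Golowich and Moitra (2024, Lemma 6.4). We apply it to a whole interval between planning calls.

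**Least squares and offset processes.** Inequality (1) is the classical basic inequality of least squares. Keeping its negative quadratic term inside the tail bound is also known, from Russo and Van Roy (2013) and the offset method of Liang et al. (2015). Foster et al. (2020) use offset processes for value regression. Our contribution is to show that, applied at the representative tasks, this elementary method supplies all the concentration that UCBlvd needs, with a smaller radius.

## 6 Discussion

We have derived the guarantee for UCBlvd from one scalar tail bound and one potential. Remark 1 may seem to conflict with Wu et al. (2021), whose lower bound for adversarial preferences grows like $\sqrt{\min\{m,|\mathcal S|\}}$. Their problem has a continuum of preferences and no completeness assumption. That assumption turns out to be very restrictive.

**Proposition 1.** *Under Assumptions 1–4, every $\rho(w)$ equals one of $\rho(w^{(1)}),\dots,\rho(w^{(n)})$.*

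Thus the assumptions, as stated, allow at most $n$ distinct reward functions. The proposition is proved in Appendix B and plays no part in the proof of Theorem 1. That proof uses completeness only for the functions $V_{h+1}^k$ that the algorithm produces. It would be useful to find a weaker, checkable condition that admits a continuum of tasks with as few planning calls.

## A Proofs of Section 4

### A.1 Proof of Lemma 1

For $h=H$ both vectors vanish. Fix $j\in[n]$, $h<H$ and $k\in[K]$, and put $\iota=\log(N/\delta)>1$. Let $p=(u,y,A)\in\mathbb R^d\times\mathbb R^d\times\mathbb R^{d\times d}$ range over the cube with all coordinates in $[-N,N]$. Define
$$f_p(s)=\operatorname{clip}\Big(\max_a\big(r_{h+1}(s,a,w^{(j)})+\langle y,\phi(s,a)\rangle+\|A\phi(s,a)\|\big)\Big),$$
$$x_\tau=\langle u,\phi_h^\tau\rangle,\qquad\varepsilon_\tau=f_p(s_{h+1}^\tau)-\mathbb P_h[f_p](s_h^\tau,a_h^\tau),\qquad Z(p)=\sum_{\tau<k}(2x_\tau\varepsilon_\tau-x_\tau^2).$$

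*Union bound.* For fixed $p$, condition on the history up to $(s_h^\tau,a_h^\tau)$. Then (2) applies with $B=H$ and gives
$$\Pr\big(Z(p)\ge10d^2H^2\iota\big)\le(\delta/N)^{20d^2}.$$
The grid of spacing $\gamma=N^{-3}$ in the cube has $(2N^4+1)^{d^2+2d}\le N^{18d^2}$ points, and there are at most $N$ triples $(j,h,k)$. So with probability at least $1-\delta$, we have $Z\le10d^2H^2\iota$ at every grid point for every triple.

*Rounding.* Rounding $p$ to the grid changes $x_\tau$ by at most $d\gamma$. Maximization and clipping are 1-Lipschitz, so it changes $f_p$ by at most $2d\gamma$ and $\varepsilon_\tau$ by at most $4d\gamma$. On the cube, $|x_\tau|,|\varepsilon_\tau|\le dN$. Hence $Z$ changes by at most $12Kd^2N\gamma\le3$. On the event above, therefore, $Z\le13d^2H^2\iota$ throughout the cube.

*Substitution.* If $k$ is a planning episode, choose
$$u=\tilde\theta_h^k(w^{(j)})-\theta_h^k(w^{(j)}),\qquad y=\hat\Xi_{h+1}^k\rho(w^{(j)}),\qquad A=2L\beta(\Lambda_{h+1}^k)^{-1/2}.$$
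This point lies in the cube. Indeed, the Gram matrices dominate $I$, so (3), (4) and (8) give
$$\|u\|\le HK+H\sqrt d\le N,\qquad\|y\|\le Hd\sqrt m\le N,\qquad\|A\|_{\rm op}\le2L\beta\le N.$$
Moreover, $f_p=V_{h+1}^k(\cdot,w^{(j)})$. By (8), the regression targets are $\langle\theta_h^k(w^{(j)}),\phi_h^\tau\rangle+\varepsilon_\tau$. Thus (1) yields
$$\|u\|_{\Lambda_h^k}^2\le Z(p)+dH^2\le14d^2H^2\iota\le\beta^2.\qquad\blacksquare$$

### A.2 Proof of Lemma 2

The rewards are linear in $\psi$, so $V_{h+1}^k\in\mathcal F$. The features span $\mathbb R^d$, so Assumption 3 and (8) give a matrix $\Xi$ with $\|\Xi\|_F\le H\sqrt{md}$ and $\theta_h^k(w)=\Xi\rho(w)$ for all $w$.

On $\mathcal E$, this $\Xi$ and the vectors $\theta^{(j)}=\Xi\rho(w^{(j)})$ are feasible for (4) and have objective value zero. The computed solution thus also has value zero, which means that $\hat\theta^{(j)}=\hat\Xi_h^k\rho(w^{(j)})$. So both $\hat\Xi_h^k\rho(w^{(j)})$ and $\Xi\rho(w^{(j)})$ lie within $\beta$ of $\tilde\theta_h^k(w^{(j)})$ in the $\Lambda_h^k$-norm. For every $w$, it follows that
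$$\|(\hat\Xi_h^k-\Xi)\rho(w)\|_{\Lambda_h^k}\le\sum_j|c_j(w)|\cdot2\beta\le2L\beta.$$
By Cauchy–Schwarz, the expression inside $\{\cdot\}^+$ in (5) exceeds $r_h+\mathbb P_h[V_{h+1}^k]$ by an amount in $[0,2b_h^k]$. In particular it is nonnegative, so it equals $Q_h^k$. $\blacksquare$

### A.3 Proof of Lemma 3

The matrix $\Lambda_h^{K+1}/\lambda$ has trace at most $d+K/\lambda$, so the AM–GM inequality gives the bound on $G$. Each term of $\sum_h\log\det(\Lambda_h^k/\lambda)$ starts at zero and is nondecreasing in $k$. The sum gains more than one between consecutive planning episodes. Hence there are at most $G$ calls.

Now let $\lambda=1$. Fix $h$, and let $k_0,\dots,k_1$ be the episodes that use one plan. Put
$$v_k=(\Lambda_h^{k_0})^{-1/2}\phi_h^k,\qquad M=\sum_{k=k_0}^{k_1}v_kv_k^\top.$$
The plan is still in use in episode $k_1$, so
$$\det\big(I+M-v_{k_1}v_{k_1}^\top\big)=\det\Lambda_h^{k_1}/\det\Lambda_h^{k_0}\le e.$$
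All eigenvalues of the matrix on the left are at least one, so each is at most $e$. Since $\|v_{k_1}\|\le1$, this gives $0\preceq M\preceq eI$. By concavity, $x\le3\log(1+x)$ on $[0,e]$. Therefore
$$\sum_{k=k_0}^{k_1}\|v_k\|^2=\operatorname{tr}M\le3\log\det(I+M)=3\big(\log\det\Lambda_h^{k_1+1}-\log\det\Lambda_h^{k_0}\big).$$
Summing over plans and over $h$ gives $3G$. $\blacksquare$

### A.4 Proof of Theorem 1

Lemma 3 bounds the number of planning calls. If $2L\beta>N$, the right side of (6) is at least $2N\sqrt{3\log2}>T\ge R_K$. So assume $2L\beta\le N$, in which case $\Pr(\mathcal E)\ge1-\delta$ by Lemma 1.

On $\mathcal E$, every plan satisfies $V_h^k\ge V_h^*$, by backward induction. Indeed, if $V_{h+1}^k\ge V_{h+1}^*$, then Lemma 2 gives $Q_h^k\ge Q_h^*$, and so $V_h^k\ge\min\{V_h^*,H\}=V_h^*$.

For each episode $k$, define
$$D_h^k(s)=V_h^{\tilde k}(s,w^k)-V_h^{\pi^k}(s,w^k),\qquad\zeta_h^k=\mathbb P_h[D_{h+1}^k](s_h^k,a_h^k)-D_{h+1}^k(s_{h+1}^k).$$
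On $\mathcal E$, the greedy choice of $a_h^k$ and Lemma 2 give
$$D_h^k(s_h^k)\le\big(Q_h^{\tilde k}-Q_h^{\pi^k}\big)(s_h^k,a_h^k,w^k)\le D_{h+1}^k(s_{h+1}^k)+\zeta_h^k+2b_h^{\tilde k}(s_h^k,a_h^k).$$
Sum over $h$ and $k$, using $D_{H+1}^k=0$. Optimism, Cauchy–Schwarz and Lemma 3 yield
$$R_K\le\sum_kD_1^k(s_1^k)\le\sum_{k,h}\zeta_h^k+4L\beta\sqrt{3TG}\le\sum_{k,h}\zeta_h^k+4HL\beta\sqrt{3dK\log(1+K/d)}.$$

The functions $D_h^k$ are determined before the first action of episode $k$, and they take values in $[-H,H]$ whether or not $\mathcal E$ holds. So (2) applies to the $\zeta_h^k$ in time order with $B=2H$. For $t>0$, constant weights $t/T$ and $z=t^2/T$ give
$$\Pr\Big(\sum_{k,h}\zeta_h^k\ge t\Big)\le e^{-t^2/(2H^2T)}.$$
Taking $t=H\sqrt{2T\log(1/\delta)}$ and intersecting with $\mathcal E$ proves (6).

Finally, $\log(2mdT/\delta)\le2\log(mdT/\delta)$ and $6>4\sqrt2$, so the radius in (7) is permitted. For $K\ge2$, we have $\log(1+K/d)\le2\log K$, and (6) implies (7). For $K=1$, the first term of (7) already exceeds $H\ge R_1$. $\blacksquare$

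## B Proof of Proposition 1

Let $U$ be the linear space of functions $g=\langle v,\rho(\cdot)\rangle$ on $\mathcal W$, where $v\in\mathbb R^m$. If $f\in\mathcal F$ does not depend on the state, it equals its own backup. Assumption 3, at any fixed $(s,a)$, then gives $f\in U$. We use this in two ways.

- By (3), the choice $\nu=0$, $\Lambda=I$, $b=H\sqrt d$ gives $f\equiv H$. So $U$ contains the constants.
- The choice $\nu=\mu_1(\mathcal S)\otimes v$, $b=0$ gives $f=\operatorname{clip}(g)$. So $U$ is closed under clipping.

Suppose that $\rho(w)\ne\rho(w^{(j)})$ for all $j$. Choosing $v$ outside finitely many hyperplanes gives $g\in U$ with $g(w)\ne g(w^{(j)})$ for all $j$. After subtracting a constant and rescaling, we have $g(w)=0$ and $|g(w^{(j)})|\ge H$ for all $j$.

The function $H-\operatorname{clip}(g)-\operatorname{clip}(-g)$ then belongs to $U$, vanishes at every $w^{(j)}$, and equals $H$ at $w$. But by Assumption 4, a member of $U$ that vanishes at every $w^{(j)}$ vanishes everywhere. This is a contradiction. $\blacksquare$
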